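\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WIN}{\mathcal{W}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\Jh}{\widehat{J}}

\title{Universal Tile Sensors for Output-Feedback Control:\\
Seven Colors in the Plane and Polynomially Many in Dimension $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output-feedback control when the only sensor reports the color of the grid tile that contains an $n$-dimensional position. A coloring is called \emph{universal} if, suitably scaled, it can replace a position sensor of any prescribed accuracy. This is required for all temporal logic specifications and all plants, with bounded or unbounded workspace, that start at a known position and move sufficiently little between two readings.

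We prove three results. (I) In the plane, a universal coloring with seven colors exists and none with six does, periodic or not. (II) In dimension $n$, the least number of colors lies between $2n+1$ and $O(n^3\log n)$, so the optimal length of a reading is $\Theta(\log n)$ bits. (III) If the readings must identify the current block of a partition into uniformly bounded monochromatic blocks, then $\exp(\Omega(n^{1/4}))$ colors are needed. Hence requiring this form of detectability makes the sensor alphabet superpolynomially larger.
\end{abstract}

\section{Introduction}

Abstraction-based control design computes controllers for non-linear plants against specifications in linear temporal logic (LTL). In its standard form it needs a measurement of the state, up to a bounded error \cite{RWR}. Extensions to output feedback have assumed that the specification is observable \cite{MOS} or that the abstraction is detectable, so that its state can be recovered from the outputs \cite{KZZ}. Schmuck and Zareian \cite{SZ} removed both assumptions. They motivate their algorithm with two robots. One measures its position with error at most $\varepsilon$. The other has a much cheaper sensor and sees only the color of the floor beneath it.

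Their algorithm takes the sensor as given. This leaves two questions open. How many colors does the second robot need in order to do everything the first can do? And how much sensing is saved by giving up detectability?

Painting every tile differently gives a palette that grows with the workspace and with $1/\varepsilon$. The usual remedy is to repeat colors periodically so that nearby tiles remain distinguishable. This takes seven colors in the plane, and reducing each coordinate modulo three takes $3^n$ colors in dimension $n$. A controller with memory, however, need not know its tile. It may confuse many tiles for a long time, provided that the confusion never spreads too far. Counting the neighbors of a tile therefore gives no lower bound, and the usual remedy may be wasteful.

We show that it is optimal in the plane and far from optimal in high dimension. Throughout, the initial position is known and the plant moves little between readings. In Sec.~\ref{sec:univ} we prove that a coloring replaces the position sensor in all such control problems iff it has \emph{finite drift}: two walks with a common start and equal colors stay within bounded distance. Let $\chi(n)$ be the least number of colors that achieves this. Our contributions are as follows.
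\begin{enumerate}
\item[(I)] In Sec.~\ref{sec:plane} we prove $\chi(2)=7$. With six colors, however they are arranged on the infinite grid, an arbitrarily slow target cannot be followed with any finite error.
\item[(II)] In Sec.~\ref{sec:poly} we prove $2n+1\le\chi(n)=O(n^3\log n)$.
\item[(III)] In Sec.~\ref{sec:detect} we prove that detectable colorings need $\exp(\Omega(n^{1/4}))$ colors.
\end{enumerate}
Result (I) is our main theorem. It contains Voronov's theorem \cite{Vor} that a coloring of the plane avoiding an interval of distances needs seven colors. Results (II) and (III) show that the non-detectable abstractions admitted in \cite{SZ} are unavoidable for optimal universal sensors in high dimension.

The lower bounds concern universality and use an unbounded workspace. A particular task may need fewer colors. We do not determine the exact order of $\chi(n)$ within the range given in (II).

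\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
We write $[a;b]=[a,b]\cap\Z$ and use the maximum norm $\|\cdot\|$. Points of $\Z^n$ are called \emph{cells}. Two cells are \emph{adjacent} if their distance is at most one, so every cell is adjacent to itself. A \emph{walk} is a sequence in which consecutive cells are adjacent. A \emph{pattern} is a map $c$ from $\Z^n$ to a finite set of colors.

\smallskip\noindent\textbf{Control Problem.}
As in \cite{SZ}, a system $S=(X,X_0,U,F,Y,H)$ has set-valued transition and output maps $F:X\times U\rightrightarrows X$ and $H:X\rightrightarrows Y$. A controller maps histories $y_0u_0\dots y_t$ to inputs. An LTL formula $\psi$ is interpreted over states and inputs through a predicate map $P$, which need not be observable. The set $\WIN(S,\psi,P)$ consists of the controllers whose input is always enabled in every state consistent with the history, and whose closed-loop paths all satisfy $\psi$.

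\smallskip\noindent\textbf{Plants and Sensors.}
A \emph{plant} is a tuple $(X,X_0,U,F,h)$ with a position map $h:X\to\R^n$ such that $h(X_0)=\{0\}$. The position may be the whole state or a part of it. The plant has \emph{step bound} $\delta$ if $\|h(x')-h(x)\|\le\delta$ whenever $x'\in F(x,u)$. For $\varepsilon,\eta>0$ and a pattern $c$, we obtain systems $S_\varepsilon$ and $S_{c,\eta}$ from the output maps
\begin{align*}
H_\varepsilon(x)&=\{y\in\R^n\mid \|y-h(x)\|\le\varepsilon\},\\
H_{c,\eta}(x)&=\{c(z)\mid z\in\Z^n,\ \|\eta z-h(x)\|\le\eta/2\}.
\end{align*}
These are the position sensor and the tile sensor.

\section{Universal Patterns}\label{sec:univ}

This section reduces the comparison of the two sensors to a property of the pattern alone.

\begin{definition}
A pattern $c$ is \emph{universal} if for every $\varepsilon>0$ there are $\eta,\delta>0$ such that, for all plants with step bound $\delta$ and all $(\psi,P)$,
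\[
\WIN(S_\varepsilon,\psi,P)\neq\emptyset\ \Longrightarrow\ \WIN(S_{c,\eta},\psi,P)\ne\emptyset .
\]
The least number of colors of a universal pattern on $\Z^n$ is denoted by $\chi(n)$.
\end{definition}

\begin{definition}
A pair of cells is \emph{matched} if both have the same color. Two matched pairs are \emph{linked} if they are joined by a sequence of matched pairs that is a walk in each component. Cells $z,z'$ are \emph{confusable} if $(z,z')$ is linked to $(0,0)$. The \emph{drift} of $c$ is the supremum of $\|z-z'\|$ over all confusable $z,z'$.
\end{definition}

Every pair $(z,z)$ is linked to $(0,0)$, so translating a pattern does not change its drift.

\begin{theorem}\label{thm:univ}
A pattern is universal iff its drift $D$ is finite. In that case one can take $\eta=\varepsilon/(D+1)$ and any $\delta<\eta$.
\end{theorem}

\begin{proof}
Let $D<\infty$. Given readings $y_0,y_1,\dots$, put $B_0=\{0\}$ and let $B_{t+1}$ consist of the cells of color $y_{t+1}$ that are adjacent to a cell of $B_t$. Any two cells of $B_t$ are confusable.

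Consider a path that produces these readings, and let $z_t$ be a cell responsible for $y_t$. Then $z_0=0$ and $\eta\|z_{t+1}-z_t\|\le\eta+\delta<2\eta$. So $(z_t)$ is a walk and $z_t\in B_t$. The lexicographically least $\hat z_t\in B_t$ thus satisfies $\|\eta\hat z_t-h(x_t)\|\le\eta(D+\frac12)\le\varepsilon$. Feed $\eta\hat z_t$ to a controller in $\WIN(S_\varepsilon,\psi,P)$. Every finite or infinite path of the resulting closed loop is a path of the original one. Hence all inputs are enabled and $\psi$ holds.

Conversely, let $c$ be universal and take $\eta,\delta$ for $\varepsilon=1$. Consider the plant with state $(p,e)\in\R^n\times\R^n$, initial state $(0,0)$, position $p$, and
\begin{equation}\label{eq:pursuit}
p^+\in p+[-\delta,\delta]^n,\qquad e^+=u .
\end{equation}
Let $\psi$ require $\|p-e\|\le1+\delta$ at all times. The law $u=y$ solves this problem for $S_1$, so some controller solves it for $S_{c,\eta}$.

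Let $z,z'$ be confusable, and take equally colored walks from $0$ to $z$ and to $z'$. Let $p$ follow either walk, scaled by $\eta$, with every step divided into the same odd number of equal parts of length at most $\delta$. Both runs give the same readings, so they end with the same $e$. Therefore $\eta\|z-z'\|\le2(1+\delta)$.
\end{proof}

The step bound restricts only how often the sensor is read. If the position moves with speed at most $V$ in continuous time, the sets $B_t$ can be updated at intervals shorter than $\eta/V$, while the given controller keeps its own sampling period. If $h(X)$ is bounded, only the tiles meeting $h(X)$ need to be kept, and the update is a finite automaton.

The simplest way to get finite drift is the following.

\begin{definition}\label{def:detect}
A pattern is \emph{detectable} if $\Z^n$ has a partition into monochromatic \emph{blocks} of uniformly bounded diameter such that the blocks adjacent to any one block, itself included, have pairwise different colors.
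\end{definition}

Here blocks are adjacent if they contain adjacent cells. The condition says that the current block and the next reading determine the next block. Confusable cells then lie in the same block, so the drift is finite.

For $n=2$, assign the cell $(x,y)$ to the block $(a,y)$ with $a=\lfloor(x-y)/2\rfloor$, and give it the color $a+3y \bmod 7$. Distinct adjacent blocks differ by $\pm(1,0)$, $\pm(-1,1)$ or $\pm(0,1)$, so their colors differ by $\pm1$, $\pm2$ or $\pm3$. This familiar brick pattern is detectable, and $\chi(2)\le7$.

\section{Seven Colors in the Plane}\label{sec:plane}

\begin{theorem}\label{thm:seven}
Every pattern on $\Z^2$ with at most six colors has infinite drift. Hence $\chi(2)=7$.
\end{theorem}

The proof splits the colors into two triples. Finite drift forces an infinite stack of bands that use the two triples alternately. Along each border between bands, both triples are traversed cyclically, and we record their relative progress as a monotone staircase. A lemma on staircases then shows that confusion between two bands always spreads to two bands further apart.

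For the rest of this section, suppose that some pattern with colors in $\{0,1\}\times\Z/3\Z$ has drift at most $D<\infty$. We call the two components of a color its \emph{class} and its \emph{phase}.

\subsection{Preliminaries}

\noindent\textbf{Lines.}
A walk is \emph{pure} if all its cells have the same class. Its phases then lift to integer \emph{heights} that change by at most one per step. The lift, denoted by $\hgt$, is unique up to adding a multiple of $3$. A \emph{line} is a bi-infinite pure walk $\alpha$, with a chosen lift, such that $\hgt\alpha(i)\to\pm\infty$ as $i\to\pm\infty$. We write $\alpha[m]$ for the cell at which $\alpha$ first reaches height $m$.

For lines $\alpha,\beta$ of the same class and $s\in3\Z$, let
\[
Z_s=\{(i,j)\in\Z^2\mid \hgt\beta(j)=\hgt\alpha(i)+s\}.
\]
Each point of $Z_s$ gives a matched pair, and walks in $Z_s$ give linked pairs. The $m$-th \emph{corner} of $Z_s$ is the pair of indices at which $\alpha$ first reaches $m$ and $\beta$ first reaches $m+s$. The next lemma is proven in App.~\ref{app:mc}.

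\begin{lemma}\label{lem:lines}
The set $Z_s$ contains a bi-infinite walk that visits all corners in order and stays weakly below and to the left of each corner until it gets there. Both coordinates tend to $-\infty$ at its negative end and to $+\infty$ at its positive end.
\end{lemma}

Thus either all or none of the pairs $(\alpha[m],\beta[m+s])$ are confusable. In the first case we write $\alpha\sim_s\beta$. Clearly $\alpha\sim_0\alpha$.

Suppose that a pure walk joins $\alpha$ to another line $\alpha'$, and that their heights are consistent along it. Then
\begin{equation}\label{eq:transfer}
\alpha\sim_s\beta\iff\alpha'\sim_s\beta .
\end{equation}
Indeed, let $\alpha''$ follow $\alpha$, then the joining walk, then $\alpha'$. This is a line, with $\alpha''[m]=\alpha[m]$ for all sufficiently negative $m$ and $\alpha''[m]=\alpha'[m]$ for all large $m$. The same argument applies to $\beta$.

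\smallskip\noindent\textbf{Interfaces.}
Triangulate $\Z^2$ by the edges in directions $(1,0)$, $(0,1)$ and $(1,1)$. A \emph{cluster} is a connected component of one class in this triangulation. The edges between different classes form disjoint simple curves of the dual hexagonal lattice, called \emph{interfaces}. Each is closed or bi-infinite and borders exactly two clusters. By the Jordan curve theorem, clusters and interfaces are the vertices and edges of a tree.

We write an interface as a sequence of edges $(u_i,v_i)$, with $u_i$ of class $0$ and $v_i$ of class $1$. The pure walks $u$ and $v$ are its \emph{sides}. Consecutive edges lie in a common triangle, so only one side moves in each step. A cell occurs at most six times on an infinite interface.

The following lemma is proven in App.~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
Some pattern with these six colors and drift at most $D$ has distinct clusters $L_r$, $r\in\Z$, such that $L_r$ has class $r\bmod2$, and $L_r$ and $L_{r+1}$ are separated by an infinite interface $J_r$. Each side of each $J_r$ is a line when traversed in a suitable direction.
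\end{lemma}

We work with this pattern from now on. In each $L_r$, join the sides of $J_{r-1}$ and $J_r$ by a walk and choose their heights consistently along it. For $p\equiv q \pmod 2$ define
\[
E(p,q)=\{s\in3\Z\mid\alpha\sim_s\beta\},
\]
where $\alpha$ is one of the two chosen lines in $L_p$ and $\beta$ is one of those in $L_q$. By \eqref{eq:transfer} the choice does not matter, and $0\in E(p,p)$. Moreover $E(p,q)$ is \emph{finite}, because all cells $\beta[s]$ with $s\in E(p,q)$ are within distance $D$ of $\alpha[0]$.

\subsection{From Interfaces to Staircases}

Call $J_r$ \emph{coherent} if its two sides are lines in the same direction. We claim that all $J_r$ are coherent or none is.

Otherwise, exactly one of some $J_{r-1}$ and $J_r$ is coherent. Index both so that their sides in $L_r$ are lines. For these sides and $s=0$, Lem.~\ref{lem:lines} gives a walk in the index plane from $(-\infty,-\infty)$ to $(\infty,\infty)$ that consists of confusable pairs. For the two other sides and any $t\in3\Z$, it gives a walk between $(-\infty,\infty)$ and $(\infty,-\infty)$. The two walks cross, so they contain adjacent points. The corresponding matched pairs are linked, since consecutive edges of an interface lie in one triangle. Hence $E(r-1,r+1)=3\Z$, contradicting finiteness.

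After negating the phases of class $1$ if necessary, and defining heights and the sets $E$ anew, all $J_r$ are coherent.

A \emph{staircase} is a bi-infinite path in $\Z^2$ that takes unit steps to the right or upwards and meets every row and column. A coherent interface $J$ with sides $u,v$ defines the staircase of running maxima
\[
\Jh=\Big\{\big(\max_{i'\le i}\hgt u(i'),\ \max_{i'\le i}\hgt v(i')\big)\ \Big|\ i\in\Z\Big\}.
\]
Although $\Jh$ forgets all backtracking, its intersections still carry confusion from one class to the other. This is proven in App.~\ref{app:bridge}.

\begin{lemma}\label{lem:bridge}
Let $J,J'$ be coherent interfaces with sides $u,v$ and $u',v'$, and let $s,t\in3\Z$. If $\Jh+(s,t)$ meets $\Jh'$, then $u\sim_su'$ iff $v\sim_tv'$.
\end{lemma}

A staircase is \emph{flat} if each of its rows has at least three points, and \emph{steep} if each of its columns does.

For two staircases, the differences $y'-y$ between their points $(x,y)$ and $(x,y')$ in a common column form an interval of integers. For $\Jh_{r-1}$ and $\Jh_r$ with $r$ even, Lem.~\ref{lem:bridge} puts every multiple of $3$ in this interval into $E(r-1,r+1)$. So the interval is bounded. For odd $r$ the same holds with rows. Consequently any two of the $\Jh_r$ have finite Hausdorff distance, which a flat and a steep staircase do not. After exchanging the classes and shifting the index $r$ if necessary, we may assume that
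\begin{equation}\label{eq:nosteep}
\text{no $\Jh_r$ is steep.}
\end{equation}

\subsection{Confusion Spreads}

Two staircases \emph{clash} if they have points $(x,y)$ and $(x,y')$ with $y\equiv y'\pmod 3$. We write $A_s=A+(s,0)$.

\begin{lemma}\label{lem:stairs}
Let $A,B,A',B'$ be staircases such that $B$ is not steep. Then there is $s\in3\Z$ such that $B_s$ meets $B'$ and one of the pairs $(A_s,B')$, $(B_s,A')$, $(A_s,A')$ clashes.
\end{lemma}

\begin{proof}
We first record two facts about staircases $G,G'$ that do not clash. Congruences are modulo $3$.
\begin{enumerate}
\item[(a)] If $G$ steps from $y$ to $y+1$ in some column, then this column of $G'$ is a single point of height $\equiv y+2$.
\item[(b)] Let row $y$ of $G$ span the columns $[x;x+w]$. By (a), $G'$ has a single point of height $\equiv y+1$ in column $x$, and one of height $\equiv y+2$ in column $x+w$. So in a column strictly between them, $G'$ steps from a height $\equiv y+1$ to a height $\equiv y+2$. In particular $G$ is flat, and by symmetry so is $G'$.
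\end{enumerate}

Call $s\in3\Z$ \emph{admissible} if $B_s$ meets $B'$. An admissible $s$ exists, since otherwise (b), with the axes exchanged, shows that $B$ is steep. Suppose that no admissible $s$ gives a clash. Then all four staircases are flat.

Let row $0$ of $B$ have $w+1$ points and let row $0$ of $B'$ span $[x;x+w']$, so $w,w'\ge2$. The shifts for which these two rows meet form an interval $I$ of $w+w'+1$ integers. Let $s_1$ and $s_2$ be its least and greatest multiples of $3$. Then
\begin{equation}\label{eq:range}
s_2-s_1\ge w+w'-4 .
\end{equation}
By (b), $A_{s_1}$ has a point of height $\equiv1$ in a column $a$ with $x<a<x+w'$. As $s$ increases from $s_1$ to $s_2$, this point moves to the right in steps of three. It cannot land in the three columns $[x+w';x+w'+2]$, since the flat staircase $B'$ has height $1$ there. Hence it never passes them, and $s_2-s_1\le w'-2$.

With \eqref{eq:range} this gives $w=2$. The symmetric argument for $B$ and $A'$ gives $w'=2$. Thus $I$ has five elements and $s_1=s_2$, so $s=s_1$ is the middle element of $I$. Row $0$ of $B_s$ then equals row $0$ of $B'$, and both staircases step from $0$ to $1$ in column $x+2$. By (a), both $A_s$ and $A'$ have height $\equiv2$ in this column. They clash, a contradiction.
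\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:seven}]
Let $p\le q$ be odd and $t\in E(p,q)$. By \eqref{eq:nosteep}, Lem.~\ref{lem:stairs} applies to
\[
A=\Jh_{p-2},\ \ B=\Jh_{p-1}+(0,t),\ \ B'=\Jh_q,\ \ A'=\Jh_{q+1}.
\]
Let $s$ be the resulting shift. Since $\Jh_{p-1}+(s,t)$ meets $\Jh_q$, Lem.~\ref{lem:bridge} gives $s\in E(p-1,q+1)$.

The clashing pair comes from an interface $J$ of $L_{p-1}$ and an interface $J'$ of $L_{q+1}$. The clash means that $\Jh+(s,t')$ meets $\Jh'$ for some $t'\in3\Z$. By Lem.~\ref{lem:bridge} again, $t'$ belongs to $E(p-2,q)$, $E(p,q+2)$ or $E(p-2,q+2)$, respectively.

Starting from $0\in E(1,1)$, we obtain non-empty sets $E(p,q)$ with $q-p$ arbitrarily large. But if $E(p,q)\ne\emptyset$, then a path of at most $2D$ edges of the triangulation joins $L_p$ to $L_q$. It must cross each of $J_p,\dots,J_{q-1}$, so $q-p\le2D$. This contradiction proves the first claim. The second follows from Thm.~\ref{thm:univ} and the brick pattern.
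\end{proof}

\section{Higher Dimensions}

In the plane, the optimum is attained by a detectable pattern. We now show that this fails for large $n$.

\subsection{Polynomially Many Colors Suffice}\label{sec:poly}

\begin{theorem}\label{thm:poly}
For all $n\ge1$,
\[
2n+1\le\chi(n)\le22n^2\big\lceil n\log_2(44n^2+1)\big\rceil .
\]
The upper bound is achieved by a periodic pattern.
\end{theorem}

In our pattern, each color names one linear form from a fixed list and gives its coarse value modulo $q$. Two walks whose difference has a critical length agree on only few forms. For each such small set of forms we lay down a fine grid of walls on which none of them is used. The two walks are then trapped between these walls before their difference can grow any further.

\begin{proof}
\emph{Lower bound.} Split at most $2n$ colors into $n$ groups of size at most two. The Hex theorem \cite{Gale} states that if $[1;N]^n$ is divided into $n$ sets, then one of them contains a walk between opposite faces. So there is such a walk with at most two colors. Choose consecutive cells $a,b$ on it that show all of its colors. The walk from $a$ to either end can be matched by a walk that starts at $a$ and stays in $\{a,b\}$. Hence the drift $D$ satisfies $N-1\le2D+1$ for every $N$.

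\emph{Linear forms.} Put $q=22n$, $t=\lceil n\log_2(44n^2+1)\rceil$ and $m=nt$. Let $V$ be the set of all $v\in(nq)^{-1}\Z^n$ with $\|v\|=1$. Then $M:=|V|\le(2nq+1)^n\le2^t$. Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $[0;q-1]^n$, and let
\[
B(v)=\{i\in[1;m]\mid\operatorname{dist}(\langle\xi_i,v\rangle,q\Z)<2\}.
\]
Some coordinate of $v$ equals $\pm1$. Conditioning on the other coordinates of $\xi_i$ shows that $i\in B(v)$ has probability at most $4/q$. Therefore
\[
\Pr\big(|B(v)|\ge t\big)\le\binom mt\Big(\frac4q\Big)^t\le\Big(\frac{4e}{22}\Big)^t<2^{-t}.
\]
Fix the $\xi_i$ such that $|B(v)|<t$ for all $v\in V$.

\emph{Walls.} Enumerate $V$ as $v_r$ with $r\in\Z/M\Z$. For $z\in\Z^n$, let $\iota(z)$ be the least index outside $B(v_{z_1})\cup\dots\cup B(v_{z_n})$. It exists because $n(t-1)<m$. If $\iota(z)\in B(v_r)$, then no coordinate of $z$ is congruent to $r$ modulo $M$. So a walk along which $\iota$ stays in one set $B(v)$ has diameter at most $M-2$.

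\emph{The pattern.} Let $R=2nq(2M+1)$ and
\[
c(z)=\big(\iota(z),\ \lfloor\langle\xi_{\iota(z)},z\rangle/R\rfloor\bmod q\big).
\]
This pattern is periodic and has at most $mq$ colors. We claim that its drift is less than $R$.

Otherwise, take two equally colored walks from $0$ whose difference $d_\tau$ first has norm at least $R$ at time $T$. Then $R\le\|d_T\|\le R+1$. Normalizing and rounding $d_T$ gives $v\in V$ with $\|d_T/R-v\|\le1/(2nq)+1/R$. Let $[T_0;T]$ be the longest time interval ending at $T$ on which each walk is within distance $M$ of its cell at time $T$. For $\tau\in[T_0;T]$,
\[
\|d_\tau/R-v\|\le\frac1{2nq}+\frac{2M+1}R=\frac1{nq}.
\]
Let $i$ be the common index of the two cells at time $\tau$. Equality of their colors gives $\operatorname{dist}(\langle\xi_i,d_\tau\rangle/R,q\Z)<1$. The entries of $\xi_i$ sum to less than $nq$, so $i\in B(v)$.

Thus both walks have diameter at most $M-2$ on $[T_0;T]$, and maximality forces $T_0=0$. As $d_0=0$, we get $R\le\|d_T\|\le2M$, which is false.
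\end{proof}

The drift bound $R$ is $\exp(O(n\log n))$. The construction therefore pays for its short readings with fine tiles and frequent polling.

\subsection{The Cost of Detectability}\label{sec:detect}

\begin{theorem}\label{thm:detect}
There is an absolute constant $\kappa>0$ such that every detectable pattern on $\Z^n$ has at least $\exp(\kappa n^{1/4})$ colors, whatever the size and shape of its blocks.
\end{theorem}

With $k$ colors, every block is adjacent to at most $k$ blocks. We use this to regroup the blocks at random into a cover in which every point of a large cube lies in only $O(\log^4k)$ sets. Lebesgue's covering theorem requires $n+1$. The proof is in App.~\ref{app:detect}.

\section{Related Work}

Our system model and both sensors come from \cite{SZ}. That paper and \cite{MOS,KZZ} synthesize controllers for a given output map. Sensors for a given game or POMDP are designed algorithmically in \cite{FDT,CCT}. Our question differs in that one pattern must serve all plants and specifications.

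Data-rate theorems such as \cite{TM} allow the encoder to have memory, whereas a floor is a fixed function of the position. Reusing labels periodically and resolving them with the controller's memory is a known idea, used for example by Sahai and Mitter \cite{SM}. The sufficiency part of Thm.~\ref{thm:univ} is the usual subset construction. Position codes such as \cite{CKK} recover a location from a whole window of cells, which our sensor does not see.

Jungers and Blondel \cite{JB} study colored graphs in which an agent can determine its exact node. They use a graph of pairs, show that equally colored successors must be excluded, and prove that minimizing the number of node colors is NP-complete. Def.~\ref{def:detect} is their condition on successors, applied to blocks. Finite drift is a weaker requirement, and Thms.~\ref{thm:poly} and \ref{thm:detect} measure the difference.

The results closest to Thm.~\ref{thm:seven} concern the Hadwiger--Nelson problem. Thomassen \cite{Tho} proved that seven colors are needed when tiles have diameter below one and equally colored tiles are more than one apart. Voronov \cite{Vor} settled a conjecture of Exoo by proving that seven colors are needed to avoid all distances in $[1-\varepsilon,1+\varepsilon]$, for any norm. Restricted to a fine grid, such a coloring has finite drift, because the distance between equally colored walks cannot jump over the forbidden interval. So Thm.~\ref{thm:seven} implies his theorem, while assuming no forbidden distance at all. Our heights correspond to his index of a three-colored arc, and facts (a) and (b) in Lem.~\ref{lem:stairs} to \cite[Prop.~4.1]{Vor}. His proof continues with the geometry of unit circles, which is unavailable in our setting.

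We also use the mountain climbing lemma \cite{Whi} and a counting argument in the style of Burton and Keane \cite{BK}. In Thm.~\ref{thm:poly}, choosing an index outside $n$ small sets follows Linial's use of cover-free families \cite{Lin}, and the walls resemble the shifted covers of dimension theory \cite{Ost}. The random shifts in Thm.~\ref{thm:detect} come from \cite{LS,MPX}. That theorem bounds the degree of a partition from below and is akin to the problem of small triangulations, see \cite{AAK}.

\begin{thebibliography}{99}\footnotesize
\bibitem{AAK} K.~Adiprasito, S.~Avvakumov, and R.~Karasev. A subexponential size $\R P^n$. arXiv:2009.02703.
\bibitem{AS} N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, 2016.
\bibitem{BK} R.~Burton and M.~Keane. Density and uniqueness in percolation. \emph{Comm. Math. Phys.}, 121, 1989.
\bibitem{CCT} K.~Chatterjee, M.~Chmel\'ik, and U.~Topcu. Sensor synthesis for POMDPs with reachability objectives. arXiv:1710.00675.
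\bibitem{CKK} C.~S. Chen, P.~Keevash, S.~Kennedy, \'E.~de Panafieu, and A.~Vetta. Robot positioning using torus packing for multisets. arXiv:2404.09981.
\bibitem{FDT} J.~Fu, R.~Dimitrova, and U.~Topcu. Abstractions and sensor design in partial-information, reactive controller synthesis. arXiv:1405.1630.
\bibitem{Gale} D.~Gale. The game of Hex and the Brouwer fixed-point theorem. \emph{Amer. Math. Monthly}, 86, 1979.
\bibitem{HW} W.~Hurewicz and H.~Wallman. \emph{Dimension Theory}. Princeton, 1941.
\bibitem{JB} R.~Jungers and V.~Blondel. Observable graphs. arXiv:cs/0702091.
\bibitem{Kes} H.~Kesten. \emph{Percolation Theory for Mathematicians}. Birkh\"auser, 1982.
\bibitem{KZZ} M.~Khaled, K.~Zhang, and M.~Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848.
\bibitem{Lin} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem{LS} N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica}, 13, 1993.
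\bibitem{MOS} R.~Majumdar, N.~Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. arXiv:2002.02687.
\bibitem{MPX} G.~Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.
\bibitem{Ost} P.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71, 1965.
\bibitem{RWR} G.~Reissig, A.~Weber, and M.~Rungger. Feedback refinement relations for the synthesis of symbolic controllers. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{SM} A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{SZ} A.-K. Schmuck and M.~Zareian. Abstraction-based output-feedback control with state-based specifications. arXiv:2104.10974.
\bibitem{TM} S.~Tatikonda and S.~Mitter. Control under communication constraints. \emph{IEEE Trans. Automat. Control}, 49, 2004.
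\bibitem{Tho} C.~Thomassen. On the Nelson unit distance coloring problem. \emph{Amer. Math. Monthly}, 106, 1999.
\bibitem{Vor} V.~Voronov. The chromatic number of the plane with an interval of forbidden distances is at least 7. arXiv:2304.10163.
\bibitem{Whi} J.~Whittaker. A mountain-climbing problem. \emph{Canad. J. Math.}, 18, 1966.
\end{thebibliography}

\appendices

\section{Mountain Climbing and Proof of Lem.~\ref{lem:lines}}\label{app:mc}

A \emph{rook path} in $\Z^2$ takes unit steps parallel to the axes. We use the standard duality between walks and rook paths \cite[Ch.~2]{Kes}. Let $Z$ be a subset of a finite rectangle, and let $e,e'\in Z$ lie on its boundary. If no walk in $Z$ joins $e$ to $e'$, then a rook path in the rectangle that avoids $Z$ joins the two boundary arcs between $e$ and $e'$. Such a rook path meets every walk from $e$ to $e'$ in the rectangle.

\begin{lemma}\label{lem:mc}
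Let $f:[0;a]\to\Z$ and $g:[0;b]\to\Z$ change by at most one per step. If both start at their common minimum and end at their common maximum, then a walk in $\{(i,j)\mid f(i)=g(j)\}$ joins $(0,0)$ to $(a,b)$.
\end{lemma}

\begin{proof}
The function $f(i)-g(j)$ is non-positive on the left and top sides and non-negative on the bottom and right sides. It changes by at most one per rook step. So every rook path between these two arcs contains a zero.
\end{proof}

\begin{lemma}\label{lem:thin}
Let the drift be at most $D$.
\begin{enumerate}
\item[(a)] Every cell of a finite pure walk is within distance $D$ of the part of the walk between any given lowest and highest positions.
\item[(b)] A closed pure walk with total height change zero has winding number zero about every point at distance more than $D+1$ from its cells.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), travel along the walk from the lowest to the highest position, once directly and once with a detour to the given cell. Lem.~\ref{lem:mc} matches the two routes by confusable pairs.

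For (b), apply Lem.~\ref{lem:mc} to the two arcs from a lowest to a highest position. Joining the matched cells by segments writes the closed walk as a sum of closed quadrilaterals. Each lies in a ball of radius $D+1$ around a cell of the walk, so it does not wind about the point.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:lines}]
Shift the heights of $\beta$ so that $s=0$. Let $(i_m,j_m)$ be the $m$-th corner and $Q_m$ the quadrant $\{i\le i_m,\ j\le j_m\}$. The top and right sides of $Q_m$ meet $Z_0$ only in the corner. So a walk in $Z_0$ can enter or leave $Q_m$ only there.

Choose $\ell$ below all heights of $\alpha$ from $i_m$ on and all heights of $\beta$ from $j_m$ on. Apply Lem.~\ref{lem:mc} to the parts of the two lines from their last visits to height $\ell$ to their first visits to height $m+1$. This gives a walk in $Z_0$ from $Q_m$ to corner $m+1$, which must pass corner $m$.

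A shortest walk in $Z_0$ between these two corners lies in $Q_{m+1}\setminus Q_m$ after its first point. Concatenating these walks over $m\in\Z$ gives a self-avoiding walk. Every row and column of $Z_0$ is finite, and $i_m,j_m\to\pm\infty$ as $m\to\pm\infty$. This gives the stated limits.
\end{proof}

\section{Proof of Lem.~\ref{lem:chain}}\label{app:chain}

\noindent\textbf{Step 1: heights diverge.}
We show that at each end of each side of an infinite interface, the height tends to $+\infty$ or to $-\infty$. Otherwise some height recurs infinitely often along this ray. Drop an initial part so that all remaining heights lie between their lower and upper limits, which may be infinite. In longer and longer initial segments of the remaining ray, the last lowest and the last highest position both tend to infinity. By Lem.~\ref{lem:thin}(a), the first cell is within distance $D$ of cells at arbitrarily late positions. This is impossible, since each cell occurs at most six times.

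\smallskip\noindent\textbf{Step 2: choice of the pattern.}
The patterns with our six colors and drift at most $D$ form a non-empty translation-invariant set. It is compact in the product topology, because larger drift is witnessed by finite walks. So it carries a translation-invariant Borel probability measure. We draw a pattern from this measure.

Orient every infinite interface with class $0$ on its left. If the heights of one of its sides tend to $+\infty$ at both ends, mark the first edge at which they are minimal. If they tend to $-\infty$ at both ends, mark the first edge at which they are maximal. Each interface gets at most two marks. Only $O(N)$ infinite interfaces meet an $N\times N$ box, because each must cross its boundary. So the box contains $O(N)$ marks, and by invariance every edge is marked with probability zero.

Hence almost surely every side of every infinite interface is a line in one of the two directions. By Poincar\'e recurrence, almost surely every finite patch that occurs does so infinitely often. Fix a pattern with both properties.

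\smallskip\noindent\textbf{Step 3: an infinite interface exists.}
Suppose that all interfaces are closed. Then at most one cluster is infinite, so one class has only finite clusters. The other class then has a circuit around any given box: take the outer boundary of the box together with the finite clusters that touch it. Let $\gamma$ be such a circuit around the box of radius $D+2$ about a cell $o$. By recurrence there is a distant pure translate $\gamma'$ around a cell $o'$.

Consider the path in the cluster tree from the cluster of $\gamma$ to that of $\gamma'$. Every interface on it encloses exactly one of the two circuits. Let $L$ be the cluster just after the last interface that encloses $\gamma$, and let $\gamma_1$ be the side of this interface in $L$. If there is no such interface, let $L$ be the first cluster and $\gamma_1=\gamma$. Let $\gamma_2$ be the side in $L$ of the next interface, which encloses $\gamma'$. If $L$ is the last cluster, let $\gamma_2=\gamma'$.

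With suitable orientations, $\gamma_1$ and $\gamma_2$ have winding numbers $(1,0)$ and $(0,1)$ about $(o,o')$. They avoid the interiors of $\gamma$ and $\gamma'$, and so does a shortest path in $L$ between them. Let $w_1,w_2$ be their total height changes, and choose integers $(a,b)\ne(0,0)$ with $aw_1+bw_2=0$. Go $a$ times around $\gamma_1$, along the connecting path, $b$ times around $\gamma_2$, and back. This closed pure walk has height change zero and winding numbers $(a,b)$, contradicting Lem.~\ref{lem:thin}(b).

\smallskip\noindent\textbf{Step 4: the chain continues.}
Let $J$ be an infinite interface and let the line $\alpha$ be its side in a cluster $L$. We show that $L$ has a second infinite interface.

Remove from $L$ the cells within distance $D$ of $\alpha[0]$. Then the two tails of $\alpha$ lie in different components $L^-$ and $L^+$. If they did not, splicing the tails would give a line $\alpha'$ that avoids the removed cells and has $\alpha'[m]=\alpha[m]$ for all sufficiently negative $m$. Then $\alpha\sim_0\alpha'$, so $\alpha'[0]$ would be a removed cell.

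Now assign the removed cells to the other class, for this paragraph only. The negative tail of $J$ belongs to a bi-infinite interface of the modified classes, which borders $L^-$. Its other tail is eventually a tail of an original interface of $L$. This is not the negative tail of $J$, because interfaces are simple curves. It is not the positive tail, which borders $L^+$. So it belongs to a second infinite interface of $L$.

Starting from Step 3 and applying Step 4 in both directions gives a bi-infinite path in the cluster tree. This is the required chain.\qed

\section{Proof of Lem.~\ref{lem:bridge}}\label{app:bridge}

Shift the heights of $J'$ so that $s=t=0$. Define
\begin{align*}
f(i,j)&=\hgt u(i)-\hgt u'(j),\\
g(i,j)&=\hgt v(i)-\hgt v'(j),
\end{align*}
and $Z=\{f=0\}\cup\{g=0\}$. A zero of $f$ gives the matched pair $(u_i,u'_j)$, and a zero of $g$ gives $(v_i,v'_j)$. Consecutive edges of an interface lie in one triangle, so all pairs along a walk in $Z$ are linked.

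Let $(x,y)$ be a common point of $\Jh$ and $\Jh'$, attained at indices $i_0$ and $j_0$. Let $p=(i_x,j_x)$ be the corner of $\{f=0\}$ at height $x$, and $p'=(i_y,j_y)$ the corner of $\{g=0\}$ at height $y$. Both lie weakly below and to the left of $(i_0,j_0)$. It suffices to join $p$ to $p'$ in $Z$.

Choose a row $b<\min(j_x,j_y)$ so low that all points of $Z$ in it have $i<\min(i_x,i_y)$. By Lem.~\ref{lem:lines}, there are walks in $Z$ from points $e,e'$ of this row to $p,p'$, and they lie in a rectangle $\Pi=[a;i_0]\times[b;j_0]$. Suppose that $e$ and $e'$ are not joined in $Z\cap\Pi$. By duality, there is a rook path $W$ in $\Pi\setminus Z$ that starts in row $b$ between $e$ and $e'$ and meets every walk from $e$ to $e'$ in $\Pi$.

The sign of $f$ is constant on $W$. Inside $\Pi$, the heights of $u$ and $u'$ are at most $x$. So $f\le0$ on row $j_x$ and $f\ge0$ on column $i_x$. If $f>0$ on $W$, then $W$ stays below row $j_x$. If $f<0$, it stays to the left of column $i_x$. In both cases $W$ avoids $[i_x;i_0]\times[j_x;j_0]$. The same argument for $g$ shows that it avoids $[i_y;i_0]\times[j_y;j_0]$.

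Now go from $e$ to $p$ in $Z$, through these two rectangles via $(i_0,j_0)$ to $p'$, and on to $e'$ in $Z$. This walk avoids $W$, a contradiction.\qed

\section{Proof of Thm.~\ref{thm:detect}}\label{app:detect}

Let the pattern have $k$ colors, so $k\ge3$ by Thm.~\ref{thm:poly}. Let $N(a)$ be the set of blocks adjacent to the block $a$, and $N^2(a)$ the set of blocks within two steps. Then $|N(a)|\le k$ and $|N^2(a)|\le k^2$. For $x\in\R^n$ put
\[
\mu_x(b)=\sum_{z\in b}\prod_{j=1}^n\max(0,1-|x_j-z_j|).
\]
This is a probability distribution on pairwise adjacent blocks, and it depends continuously on $x$.

\smallskip\noindent\textbf{A random cover.}
Let $\lambda=1+2\ln k$ and $\Lambda=\lambda+1$. Give the blocks independent exponential variables $\gamma_b$ of mean one. For a distribution $\mu$ on blocks, define the score
\[
f_b(\mu)=\Lambda\,\mu(N(b))+\min(\gamma_b,\lambda).
\]
Let $U_b$ be the set of $x$ with $f_b(\mu_x)>\max_{b'}f_{b'}(\mu_x)-1$. The maximum is at least $\Lambda$, so $x\in U_b$ implies $\mu_x(N(b))>0$. Thus the $U_b$ form a locally finite open cover, with a diameter bound that does not depend on the $\gamma_b$.

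Fix a cube $Q$ whose side exceeds this bound. Lebesgue's covering theorem \cite{HW} states that if no set of a finite open cover of an $n$-cube meets two opposite faces, then some point lies in $n+1$ sets. Let $x\in Q$ be such a point, and let $\mu_x(a)>0$. Then $\mu_x$ is supported in $N(a)$, and the $n+1$ blocks lie in $N^2(a)$.

Put $\ell=\lceil2\Lambda^2\ln(3k^2)\rceil$, and let $\nu$ be the empirical distribution of $\ell$ independent samples from $\mu_x$. By Hoeffding's inequality, with probability at least $1-2k^2e^{-\ell/(2\Lambda^2)}>0$ we have $|f_b(\nu)-f_b(\mu_x)|\le\frac12$ for all $b\in N^2(a)$. Hence the following event $\mathcal E_a$ occurs: for the empirical distribution $\nu$ of some $\ell$-tuple from $N(a)$, at least $n+1$ blocks $b\in N^2(a)$ satisfy
\begin{equation}\label{eq:near}
f_b(\nu)>\max_{b'\in N^2(a)}f_{b'}(\nu)-2 .
\end{equation}
So, for every value of the $\gamma_b$, one of a fixed finite family of events $\mathcal E_a$ occurs.

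\smallskip\noindent\textbf{The probability of $\mathcal E_a$.}
We may assume $|N^2(a)|>n$. Fix $\nu$, and let $\theta$ be the $(n+1)$-st largest of the untruncated scores $\Lambda\nu(N(b))+\gamma_b$ with $b\in N^2(a)$. Condition on $\theta$ and on the set of the $n$ blocks above it. By memorylessness, these blocks exceed $\theta+2$ independently, each with probability at least $e^{-2}$. By Hoeffding's inequality, the probability that at most $n/20$ of them do so is at most $e^{-2n(e^{-2}-1/20)^2}\le e^{-n/70}$.

Unconditionally, more than $n/20$ blocks of $N^2(a)$ have $\gamma_b>\lambda$ with probability at most $(k^2e^{-\lambda})^{n/20}=e^{-n/20}$.

Outside these two events, some block with $\gamma_b\le\lambda$ has score above $\theta+2$, while all but $n$ blocks have score at most $\theta$. Then \eqref{eq:near} holds for at most $n$ blocks. There are at most $k^\ell$ choices of $\nu$, so $\Pr(\mathcal E_a)\le2k^\ell e^{-n/70}$.

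\smallskip\noindent\textbf{Conclusion.}
The event $\mathcal E_a$ depends only on the $\gamma_b$ with $b\in N^2(a)$. So it is mutually independent of all but at most $k^4$ of the events, counting itself. By the Lov\'asz local lemma \cite{AS}, any finite family of these events can be avoided simultaneously if $e\,k^4\cdot2k^\ell e^{-n/70}\le1$. This inequality must therefore fail, which gives
\[
n<70\big((\ell+4)\ln k+2\big)=O(\ln^4k).
\]
The theorem follows.\qed

\end{document}
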